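# The Cost of Staleness in Convex Optimization with One Moving Kronecker Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis rotation counters gradient staleness in pipeline-parallel training by optimizing in an estimated Kronecker eigenbasis of the Hessian. This basis moves with the weights, however, and the evidence about where it has moved is itself stale. We ask how much of the delay penalty any algorithm can then remove.

We study smooth convex losses of an $m\times n$ matrix $W$, with $m\le n$ and exact gradients delayed by $\tau$ steps. At each $W$, the Hessian is within a factor $K$ of $A(W)\otimes B$. The factor $B$ is fixed and known. The factor $A(W)$ is unknown, and we assume no bound on its rate of change.

We show that $(\tau+1)\sqrt m$ steps suffice, up to factors polynomial in $K$ and polylogarithmic in width, conditioning and accuracy. The cutting-plane bound is $(\tau+1)mn$. Conversely, at inverse-polynomial accuracy, every randomized algorithm needs $\tilde\Omega\big((\tau+1)m^{(1-1/K)/2}\big)$ steps, even if each delayed gradient comes with the exact Hessian. When the other parameters are polynomial in $m$, the optimal cost at that accuracy is therefore $\tilde\Theta((\tau+1)\sqrt m)$ for $K=\log m$. In the same regime, the dependence on width is polylogarithmic exactly when $K-1=O(\log\log m/\log m)$.

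## 1 Introduction

An asynchronous pipeline keeps every device busy, but it delivers gradients late, and the delay grows with the number of stages. For general smooth convex problems in high dimension, this delay multiplies the cost of ill-conditioning (Woodworth et al., 2018; Arjevani et al., 2020). Any remedy must therefore use structure in the loss.

Jung, Shin and Lee (2026) propose to use Kronecker structure. They attribute Adam's sensitivity to delay to a mismatch between the coordinate axes and the Hessian eigenbasis. They illustrate this on a spiral whose eigenbasis turns along the trajectory, and they obtain large speedups by periodically re-estimating a Kronecker rotation. Their guarantee for the rotation concerns a single, exactly Kronecker Hessian with known gradient moments. It leaves open the situation that the spiral depicts:

> *If the Hessian is approximately Kronecker at every point, but its eigenbasis moves, can an optimizer that sees only stale gradients keep up?*

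We answer this question for convex losses with one moving factor. An optimizer can keep up well enough that conditioning enters the cost of delay only logarithmically. It cannot avoid paying a power of the layer width, and this power tends to $1/2$ as the Kronecker approximation becomes looser.

The results below concern the convex, noise-free model of Section 2.1, where $K$ measures the Kronecker approximation error.

- **A barrier for every optimizer.** At inverse-polynomial accuracy, $\tilde\Omega((\tau+1)m^{(1-1/K)/2})$ steps are necessary. Better eigenbasis estimates cannot help, because the bound allows exact delayed Hessians (Theorem 2.3).
- **An algorithm that tracks the basis.** For $m\le n$, a total of $\tilde O(K^{O(1)}(\tau+1)\sqrt m)$ steps suffices. The two bounds match up to logarithms for $K=\log m$. For a square layer with $d$ parameters and polylogarithmic $K$, the algorithm uses $\tilde O(d^{1/4})$ gradients in total (Theorem 3.1).
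- **A threshold for the Kronecker hypothesis.** For $m\le n$, polylogarithmic $K$ and polynomially bounded parameters, the exponent of the width is $\Theta(1-1/K)$. Any fixed relative error in the Kronecker model thus has a polynomial worst-case cost (Corollary 3.4).

## 2 Understanding the Impact of a Moving Basis

### 2.1 Setting

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the spectral, Frobenius and Schatten norms, and $|\cdot|$ for the Euclidean norm. The operator $A\otimes B$ maps $D$ to $ADB$. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

**Assumption 2.1** (One moving Kronecker factor). The function $f:\mathbb R^{m\times n}\to\mathbb R$ is $C^2$. There are a known $K\ge1$ and a known $B\succ0$ such that every $W$ admits some $A(W)\succeq0$ with
$$A(W)\otimes B\ \preceq\ \nabla^2f(W)\ \preceq\ K\,A(W)\otimes B .$$

In the K-FAC model of a layer (Martens and Grosse, 2015), $B$ is the second moment of the layer's inputs. It is available from the forward pass and does not depend on the layer's own weights. The output curvature $A(W)$ does depend on them. After substituting $WB^{-1/2}$ for $W$, we take $B=I$ throughout.

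The allowed Hessians form a closed convex cone, so the assumption survives sums and averages. For example, the robust regression loss $\sum_i(1+|W^\top a_i-y_i|^2)^{q/2}$, with $1<q\le2$, satisfies it with $K=1/(q-1)$ for arbitrary data.

Motion of the basis requires $K>1$. If $K=1$ and $n\ge2$, then $f$ is a sum of functions of separate columns whose Hessians all agree, so $A$ is constant.

**Assumption 2.2** (Scale). We have $\nabla^2f\preceq LI$, and $f$ has a minimizer $W^\star$ with $\|W^\star\|_F\le R$.

For a target accuracy $\epsilon$, put $\chi=LR^2/\epsilon$ and assume $\chi\ge2$.

At step $t$, an algorithm chooses $W_t$ using its random seed and the replies $(f(W_i),\nabla f(W_i))$ for $i\le t-1-\tau$. Let $T^\star$ be the least $T$ for which some algorithm achieves $f(W_T)-\min f\le\epsilon$ with probability at least $2/3$ on every $f$ satisfying both assumptions. By rescaling, $T^\star$ depends only on $(m,n,K,\chi,\tau)$. A method with $J$ rounds of $N$ queries each can be run in $J(N+\tau)+1$ steps.

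### 2.2 Root of the Difficulty

We first describe the hard instance informally. Take hidden orthonormal vectors $v_0,\dots,v_\Lambda\in\mathbb R^m$. Near the origin, the curvature is the identity. As the weights grow along these vectors, the directions $v_j-v_{j-1}$ stiffen by a factor $\Lambda$, and the directions $v_j+v_{j-1}$ soften by the same factor. The factor $A(W)$ becomes a chain that transmits a force from $v_0$ to $v_\Lambda$.

A link is invisible until the iterate activates it, so each link costs one full delay. A random probe puts only a $1/m$ fraction of its squared norm on a hidden direction. We may therefore hide a chain whose total energy is almost $m$ times the activation threshold. Switching the chain on slowly enough to respect Assumption 2.1 takes energy about $\Lambda^{2K/(K-1)}$. Equating the two gives $\Lambda\approx m^{(1-1/K)/2}$.

### 2.3 Lower Bound

**Theorem 2.3.** *For all $m\ge2$, $n\ge1$, $K\ge1$, $\tau\ge0$ and $\chi\ge m^3$,*
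$$T^\star\ \ge\ \frac{c\,(\tau+1)\,m^{(1-1/K)/2}}{\log^4(m(\tau+2))}.$$
*The bound also holds if every reply includes the Hessian at the query point.*

Appendix A contains the proof.

**Remark.** The motion of $A$ causes this cost. If $A$ is unknown but constant and $m\le n$, the method of Appendix C needs only $(\tau+1)\,\mathrm{poly}(K,\log(n\chi))$ steps. The lower bound also applies to every larger class, including losses in which both Kronecker factors move.

## 3 Mitigating the Impact of a Moving Basis

The Hessian at one point may say little about the Hessian a short distance away. We therefore track the curvature averaged over a Gaussian cloud, and let that curvature determine the shape of the cloud.

### 3.1 Basis Tracking

Rescale so that $L=1$ and $R=\sqrt m$. Then $\epsilon=m/\chi$. A *state* $(W,S,s)$ consists of weights $W$, an invertible matrix $S\in\mathbb R^{m\times m}$, and a number $s>0$. Let $Z\in\mathbb R^{m\times n}$ have independent $N(0,1/n)$ entries. Define
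$$h=sf+\tfrac12\|\cdot\|_F^2,\qquad G=S^\top\nabla h(W+SZ),$$
$$P=\mathbb E\,G,\qquad Q=\mathbb E\,GZ^\top,\qquad \mathcal R=\operatorname{diag}(P,\,Q-I).$$
The residual $\mathcal R$ is a rectangular block-diagonal matrix. One gradient query gives an unbiased sample of it.

Gaussian integration by parts shows that $Q=S^\top\bar AS$, where $\bar A$ is the left factor of $\nabla^2h$ averaged over the cloud; see (B.1). If $Q=I$, then $SS^\top=\bar A^{-1}$. In that case the left singular vectors of $S$ form the eigenbasis, and its singular values set the scale of each direction.

We use the parameters
$$p=2\lceil\log_2(2m)\rceil,\quad \gamma=\frac1{32K},\quad \omega=\frac{10^{-4}}{K^2},\quad \zeta=\frac{10^{-4}}{K^3},\quad \xi=\frac{\zeta\gamma}{16p},\quad \eta=\frac{\xi}{15K},$$
and the map $\phi(X)=(XX^\top)^{p/2-1}X$. A state is *centered* if $\|\mathcal R\|\le\gamma$ and $s\le34\chi$.

> **Algorithm 1: Basis Tracking**
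>
> Start from $W=0$, $S=I$ and $s=\gamma/(8\sqrt m)$. While $s<17\chi$, repeat:
>
> 1. Query gradients at independent points $W+SZ$ and wait for the replies. Form a block-diagonal estimate $\hat{\mathcal R}$ with spectral error at most $\xi$ and a symmetric second block, using Fact 4 of Appendix B.
> 2. Set $D=\operatorname{diag}(U,V)=\phi(\hat{\mathcal R})/\|\phi(\hat{\mathcal R})\|_F$. If $\hat{\mathcal R}=0$, set $D=0$.
> 3. Move to time $t=\eta$ on the curve
> $$W_t=W-\int_0^tSe^{-rV}U\,dr,\qquad S_t=Se^{-tV},\qquad s_t=s\,e^{\omega t/\sqrt m}.$$
>
> Return $W$.

**Theorem 3.1.** *For all $2\le m\le n$, $K\ge1$, $\chi\ge2$ and $\tau\ge0$,*
$$T^\star\le(\tau+1)\sqrt m\,\big(CK\log(m\chi)\big)^{C}.$$
*More precisely, there is an absolute constant $C_0$ with the following property. Under Assumptions 2.1 and 2.2, if $n\ge C_0(K^4+\log\chi)$, then Algorithm 1 returns an $\epsilon$-optimal point with probability at least $0.9$. It uses $J=O(K^7\sqrt m\log m\log(Km\chi))$ rounds, each with $O(K^{28}\log^3m\log J)$ gradient queries.*

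Appendix B contains the proof. We have not optimized the powers of $K$.

### 3.2 Eigenbasis Estimation

Two features keep the number of queries per round small. First, the algorithm needs $\mathcal R$ only in spectral norm. Asking for the same accuracy in Frobenius norm would cost another factor of $m$. Second, the samples obey the following bound, which is the main analytic step.

**Lemma 3.2.** *In the setting of Theorem 3.1 with $n\ge C_0(K^4+\log\chi)$, every centered state satisfies $(\mathbb E\|G\|^4)^{1/4}\le CK^{10}$.*

Centering controls only the *mean* curvature over the cloud. For a general convex function, that mean can be carried by rare, thin regions that a small batch would miss. The Kronecker structure prevents this. Large curvature along a row direction $u$ must occur in all $n$ directions $ue_j^\top$ at once. The gradient map then expands volume so strongly that curvature much larger than the gradient has probability $e^{-\Omega(n)}$. This is small enough for a union bound over all $u$.

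### 3.3 Nearly Exact Kronecker Structure

When $K$ is close to $1$, the assumption itself limits how far the factor can move, and one fixed preconditioner does well.

**Theorem 3.3.** *For $2\le m\le n$, $1\le K\le2$, $\chi\ge2$ and $\tau\ge0$,*
$$T^\star\le(\tau+1)\,(n\chi)^{C(K-1)}\,\big(C\log(n\chi)\big)^C .$$

Appendix C contains the proof. Combining the three theorems gives the following picture.

**Corollary 3.4.** *Fix $a\ge3$. Suppose that $m\le n\le m^a$, $m^3\le\chi\le m^a$, $\tau\le m^a$ and $K\le\log^am$. Up to polylogarithmic factors in $m$, with constants depending on $a$,*
$$\frac{T^\star}{\tau+1}=m^{\Theta(1-1/K)},\qquad\text{and}\qquad \frac{T^\star}{\tau+1}=\sqrt m\quad\text{if }K\ge\log m .$$
*In particular, $T^\star/(\tau+1)$ is polylogarithmic if and only if $K-1=O(\log\log m/\log m)$.*

## 4 Related Works

**Delayed Gradients.** Woodworth et al. (2018) and Arjevani et al. (2020) establish the multiplicative cost of delay without structural assumptions. Gürbüzbalaban et al. (2026) study accelerated momentum under delay. For pipelines, Ilin and Richtárik (2026) analyze PipeDream, and Zmushko et al. (2026) study optimizers under one-step delay. The bound of Jung et al. (2026) covers noisy nonconvex Adam in a fixed basis. Our loss class is narrower, but we treat a moving basis and optimize over all algorithms.

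**Kronecker Preconditioning.** K-FAC (Martens and Grosse, 2015), Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2025) motivate Assumption 2.1. The convex guarantees for one-sided adaptive preconditioners of Xie et al. (2025) and Kovalev (2026) are polynomial in $1/\epsilon$. Jambulapati et al. (2023) recover structured preconditioners for a fixed matrix, and Appendix C uses a regularization homotopy of the same kind. To our knowledge, the best earlier bound for our class with logarithmic dependence on $\chi$ is the cutting-plane bound $O((\tau+1)mn\log\chi)$ (Bubeck, 2015).

**Smoothing and Path Following.** Algorithm 1 draws on several known ideas:

- randomized smoothing (Duchi et al., 2012);
- Gaussian clouds shaped by curvature (Zhang et al., 2018; Fokkema et al., 2024);
- annealing viewed as path following (Abernethy and Hazan, 2016);
- control of a residual through a soft maximum (Lee and Sidford, 2014; Cohen et al., 2019).

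The condition $Q\approx I$ plays the role that Lewis weights play in explicit $\ell_p$ regression (Jambulapati et al., 2022). Lemma 3.2 is a reverse Hölder estimate in the spirit of Gehring (1973). The case $m=1$ of Assumption 2.1 corresponds to the quasiconformal gradients of Kovalev and Maldonado (2005).

**Lower Bounds.** Our hard instance uses the chain of Nesterov (2004) and the random hiding argument of Nemirovski (1994). Bubeck et al. (2019) prove an $\tilde\Omega(\sqrt d)$ round bound for nonsmooth convex functions, using a wall function to neutralize large queries. We use a gauge for that purpose. The new ingredient is a chain that switches on gradually while the Hessian stays within a prescribed factor of a Kronecker product.

## 5 Conclusion

For convex losses with one moving Kronecker factor on the smaller side, tracking the basis removes the polynomial effect of conditioning on the cost of staleness. A power of the width remains for every algorithm. When the Kronecker model is accurate to a factor $\log m$, that power is $1/2$.

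For fixed $K>1$, we place the exponent between $(1-1/K)/2$ and $1/2$ but do not determine it. Our upper bounds do not cover gradient noise, nonconvex losses or two moving factors. They concern the algorithms given here and are not guarantees for Adam with basis rotation.

## Appendix A: Proof of Theorem 2.3

### A.1 Construction

No reply arrives during the first $\tau+1$ steps. For $\|W_0\|_F=1$, the two functions $\frac12\|W\mp W_0\|_F^2$ have no common $\frac18$-optimal point. Hence $T^\star\ge\tau+1$, which proves the theorem when $m$ is bounded or $K\le1+2/\log m$.

If $K>\log m$, lowering $K$ to $\log m$ shrinks the class and changes the claimed bound by a constant factor. We may thus assume that $m$ is large and $1+2/\log m\le K\le\log m$.

Put $\ell=\log(m(\tau+2))$. For a large absolute constant $C_1$, set
$$k=\frac K{1+1/\log m}>1,\qquad E=\frac m{C_1\ell},\qquad \Lambda=\Big\lfloor\Big(\frac{\sqrt E}{26\log^3m}\Big)^{1-1/k}\Big\rfloor .$$
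Since $1/k\le1/K+1/\log m$, we have $\Lambda+1\ge c\,m^{(1-1/K)/2}/\ell^4$. It therefore suffices to prove $T^\star>\Lambda(\tau+1)$ when $\Lambda\ge2$. Let $r_-=2\Lambda^{k/(k-1)}$ and $r_+=r_-/\Lambda$, so that
$$4\le2\Lambda\le r_-\le\sqrt E/(13\log^3m).\tag{A.1}$$

**Profiles.** Choose positive $C^1$ functions $w_\pm$ on $[0,\infty)$ that equal $1$ on $[0,1]$ and equal $\Lambda^{\pm1}$ on $[r_\pm,\infty)$. We require their logarithmic slopes $\alpha_\pm=rw_\pm'/w_\pm$ to satisfy
$$0\le\alpha_+\le k-1,\qquad 1/k-1\le\alpha_-\le0 .$$
Power laws with the extreme slopes reach their targets at $r_\pm/2$, which leaves room to round the corners.

For $y\in\mathbb R^n$, let $\psi_\pm(y)=\int_0^{|y|}rw_\pm(r)\,dr$. This function is $C^2$ with gradient $w_\pm y$. Its Hessian has eigenvalues among $w_\pm$ and $(1+\alpha_\pm)w_\pm$, so its condition number is at most $k$.

**The function.** For orthonormal $v_0,\dots,v_\Lambda\in\mathbb R^m$ and $1\le j\le\Lambda$, define
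$$b_j^+=\tfrac12(v_j-v_{j-1}),\qquad b_j^-=\tfrac12(v_j+v_{j-1}),\qquad \Pi=I-\sum_{j,\pm}b_j^\pm b_j^{\pm\top}.$$
The matrix $\Pi$ equals $\frac12(v_0v_0^\top+v_\Lambda v_\Lambda^\top)$ plus the projector onto the complement of the $v_j$. On $\mathbb R^{m\times n}\times\mathbb R$, let
$$g(X,x)=\tfrac12x^2+\tfrac12\operatorname{tr}(X^\top\Pi X)+\sum_{j,\pm}\psi_\pm(X^\top b_j^\pm).$$
Let $N$ be the norm with unit ball $\{g\le E\}$. It is $C^2$ away from the origin, by the implicit function theorem. The hard instance is
$$f(W)=\tfrac12N(W,1)^2-\beta\,v_0^\top We_1,$$
where $\beta$ is chosen in Lemma A.2.

### A.2 Auxiliary Lemmas

**Lemma A.1.** *The function $f$ satisfies Assumption 2.1 with $B=I$. Moreover, $\mu I\preceq\nabla^2f\preceq LI$ with $\mu=1/(2k(k+1)\Lambda E)$ and $L=2k\Lambda/E$.*

*Proof.* The Hessian of $N^2/2$ is constant along rays, so consider $z=(X,x)$ with $g(z)=E$. Write $y=\nabla g(z)$, $H=\nabla^2g(z)$, $\nu=\langle z,y\rangle$ and $e=Hz-y$. Implicit differentiation gives $\nabla N=y/\nu$ and
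$$\begin{aligned}\nu\,\nabla^2\tfrac{N^2}2&=\frac{yy^\top}\nu+\Big(I-\frac{yz^\top}\nu\Big)H\Big(I-\frac{zy^\top}\nu\Big)\\&=H-\frac{ye^\top+ey^\top}\nu+\frac{\langle z,e\rangle\,yy^\top}{\nu^2}.\end{aligned}\tag{A.2}$$

In the sums below, $b$ ranges over the vectors $b_j^\pm$, and $w,\alpha$ are the corresponding profile values at $|X^\top b|$. Put $\mathcal A=\Pi+\sum wbb^\top$ and $\mathcal M=(\mathcal A\otimes I)\oplus1$. Then
$$y=\mathcal Mz,\qquad \nu=\|z\|_{\mathcal M}^2,\qquad H\succeq\mathcal M/k,\qquad e=\Big(\sum\alpha w\,bb^\top X,\ 0\Big).$$
Convexity gives $\nu\ge E$. The inequality $(r^2w)'\le(k+1)rw$ gives $\nu\le(k+1)E$.

The function $r^2w$ is increasing. Thus each term with $\alpha\ne0$ has $w|X^\top b|^2\le r_-^2/\Lambda$, and there are at most $2\Lambda$ such terms. For any direction $\delta$, Cauchy–Schwarz yields
$$|\langle e,\delta\rangle|\le\sqrt2\,kr_-\|\delta\|_{\mathcal M},\qquad |\langle y,\delta\rangle|\le\sqrt\nu\,\|\delta\|_{\mathcal M}.$$
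By (A.1), the last two terms of (A.2) therefore change $H[\delta,\delta]$ by a relative amount of at most
$$3\sqrt2\,k^2r_-/\sqrt E\le1/(3\log m).$$

On the $X$ directions, $H$ lies between $A'\otimes I$ and $kA'\otimes I$, where $A'=\Pi+\sum w\min(1,1+\alpha)\,bb^\top$. The relative error raises the ratio $k$ to at most $k(1+1/\log m)=K$.

Finally, $\Pi+\sum bb^\top=I$ gives $I/(k\Lambda)\preceq H\preceq k\Lambda I$. Together with the bounds on $\nu$, this gives $\mu$ and $L$. ∎

**Lemma A.2.** *There are $\beta,R,\epsilon$, independent of the frame $(v_j)$, such that $LR^2/\epsilon\le m^3$, the minimizer of $f$ has Frobenius norm $R$, and every $\epsilon$-optimal $W$ satisfies $|W^\top v_\Lambda|>N(W,1)$.*

*Proof.* Let $\theta=(\Lambda-1)/(\Lambda+1)$, $\rho=9r_-$ and $X^\star=\rho\sum_{j=0}^\Lambda\theta^jv_je_1^\top$. Since $\theta^\Lambda\ge1/9$,
$$|X^{\star\top}b_j^-|=\Lambda\,|X^{\star\top}b_j^+|=\rho\,\theta^{j-1}\frac{\Lambda}{\Lambda+1}\ge r_- .$$
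All weights at $X^\star$ thus equal $\Lambda^{\pm1}$. The two terms with index $j$ contribute $\frac\rho2(\theta^{j-1}v_{j-1}-\theta^jv_j)e_1^\top$ to $\mathcal AX^\star$. The matrix $\Pi$ contributes $\frac\rho2(v_0+\theta^\Lambda v_\Lambda)e_1^\top$. The sum telescopes to $\mathcal AX^\star=\rho v_0e_1^\top$.

By convexity and (A.1), $g(X^\star,0)\le\rho^2\le E/2$. Choose $x^\star>0$ with $g(X^\star,x^\star)=E$, and let $W^\star=X^\star/x^\star$. Then $N(W^\star,1)=1/x^\star$. The gradient of $\frac12N(\cdot,1)^2$ at $W^\star$ is a multiple of $v_0e_1^\top$, and the multiple does not depend on the frame. Take it as $\beta$, so that $W^\star$ minimizes $f$.

Set $R=\|W^\star\|_F$ and $\epsilon=\mu/(2x^{\star2})$. By (A.1),
$$LR^2/\epsilon=2(L/\mu)\|X^\star\|_F^2\le16k^3\Lambda^3E\le m^3 .$$
An $\epsilon$-optimal $W$ has $\|W-W^\star\|_F\le1/x^\star$, and hence $|W^\top v_\Lambda|\ge(r_--1)/x^\star\ge3/x^\star$. On the other hand, $g(D,0)\le\frac\Lambda2\|D\|_F^2$ and $\Lambda\le2E$ imply $N(D,0)\le\|D\|_F$ for every $D$. Thus $N(W,1)\le2/x^\star$. ∎

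### A.3 Hiding the Chain

Draw the frame uniformly at random and fix the algorithm's seed. Obtain $g_j$ from $g$ by replacing $\psi_\pm$ with $\frac12|\cdot|^2$ in all terms of index greater than $j$. Define $N_j$ and $f_j$ accordingly, with the same $\beta$. Since $\Pi+\sum bb^\top=I$, these functions depend only on $v_0,\dots,v_j$. If $P_j$ projects onto the complement of these vectors, then $g_j(X,x)\ge\frac12\|P_jX\|_F^2$.

For $1\le j\le\Lambda$, call $W$ *$j$-blind* if
$$|W^\top v_i|\le\|P_{j-1}W\|_F/(2\sqrt E)\qquad\text{for all }i\ge j .$$
Suppose that $W$ is $j$-blind, and put $X=W/N_j(W,1)$. Then
$$\tfrac34\|P_{j-1}X\|_F^2\le\|P_jX\|_F^2\le2E,$$
so $|X^\top v_i|<1$ for all $i\ge j$. Every term of index greater than $j$ is then strictly inside its initial quadratic range. Consequently $N=N_j$ near $(W,1)$, and $f=f_j$ near $W$. We also have $|W^\top v_\Lambda|<N(W,1)$, so $W$ is not $\epsilon$-optimal.

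Split the first $\Lambda(\tau+1)$ steps into $\Lambda$ blocks of length $\tau+1$. Consider an auxiliary run in which the queries of block $j$ are answered using $f_j$. A query $W$ in block $j$ depends only on replies from earlier blocks, and hence only on $v_0,\dots,v_{j-1}$.

Given these vectors, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. On that sphere, $v\mapsto|W^\top v|$ is $\|P_{j-1}W\|_F$-Lipschitz, with mean at most $\sqrt{2/m}\,\|P_{j-1}W\|_F$. For large $C_1$, concentration on the sphere shows that each blindness inequality fails with probability at most $e^{-4\ell}$.

There are at most $\Lambda^2(\tau+1)\le e^\ell$ such inequalities, so all of them hold with probability greater than $2/3$. On this event, induction shows that the auxiliary run equals the true run, including any Hessian replies. None of its iterates is $\epsilon$-optimal. Averaging over the seed, some frame makes the success probability smaller than $1/3$. ∎

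## Appendix B: Proof of Theorem 3.1

If $n<C_0(K^4+\log\chi)$, we use the center-of-gravity method on the ball of radius $R$. It needs $O(mn\log\chi)$ queries (Bubeck, 2015, Theorem 2.1), which proves the first claim because $mn\le n^2$. From now on, $n\ge C_0(K^4+\log\chi)$.

### B.1 Preliminaries

We use four standard facts. Throughout, $Z'$ is an independent copy of $Z$.

**Fact 1** (Halko et al., 2011, Propositions 10.1 and 10.3). For fixed $X$ and $Y$,
$$\mathbb E\|XZY\|\le(\|X\|\|Y\|_F+\|X\|_F\|Y\|)/\sqrt n .$$
For $m\le n$, we also have $\Pr(\|Z\|>2+t)\le e^{-nt^2/2}$.

**Fact 2** (Gaussian Poincaré inequality; Pisier, 1986, Theorem 2.2). Let $F$ be a locally Lipschitz map into a Euclidean space, with derivative $dF$ of polynomial growth. Then $\mathbb E|F-\mathbb EF|^2\le\frac1n\mathbb E\|dF\|_F^2$. For every convex $\Phi$,
$$\mathbb E\,\Phi(F(Z)-\mathbb EF)\le\mathbb E\,\Phi\big(\tfrac\pi2\,dF(Z)[Z']\big).$$

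**Fact 3.** Increasing the covariance of a centered Gaussian in the semidefinite order cannot decrease the expectation of a convex function. This follows from Jensen's inequality.

**Fact 4.** Let $Y$ be a random matrix with at most $2m$ rows and $\mathbb E\|Y\|^2\le v$, where $v\ge\xi^2$. Then $O(v\xi^{-2}\log m\log(2/\delta))$ independent samples estimate $\mathbb EY$ to spectral error $\xi$ with probability at least $1-\delta$.

To see this, note that $\|\cdot\|\le\|\cdot\|_p\le2\|\cdot\|$ on such matrices. For independent centered $Y_i$, uniform smoothness (Ball et al., 1994) gives $\mathbb E\|\sum Y_i\|_p^2\le(p-1)\sum\mathbb E\|Y_i\|_p^2$. A mean of $O(pv/\xi^2)$ samples is therefore $\xi/3$-accurate with probability $0.9$. Compute $O(\log(2/\delta))$ such means and return one that lies within $2\xi/3$ of a majority of them. Symmetrizing a diagonal block whose mean is symmetric does not increase the error.

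**The averaged factor.** Put $\kappa=35\chi$. For $s\le34\chi$, the function $h$ satisfies Assumption 2.1, and $I\preceq\nabla^2h\preceq\kappa I$. By Fact 1, a large $C_0$ ensures
$$\kappa\,\mathbb E\big[\|Z\|^2\,\mathbf 1\{\|Z\|>3\}\big]\le\tfrac18.\tag{B.0}$$

Let $H=H(Z)$ be the Hessian of $Z\mapsto h(W+SZ)$, whose gradient is $G$. Define its *column average* $\mathsf A$ by $\mathsf A_{ik}=\frac1n\sum_jH_{ij,kj}$. Assumption 2.1 and Gaussian integration by parts give
$$K^{-1}\mathsf A\otimes I\preceq H\preceq K\,\mathsf A\otimes I,\qquad S^\top S\preceq\mathsf A\preceq\kappa S^\top S,\qquad Q=\mathbb E\,\mathsf A.\tag{B.1}$$
In particular, $Q$ is always symmetric. At a centered state, $S^\top S\preceq Q\preceq2I$ and $\|\mathsf A\|\le2\kappa$.

### B.2 Proof of Lemma 3.2

Let $M=1+(\mathbb E\|G\|^4)^{1/4}$. It is finite because $G$ is Lipschitz in $Z$.

**Step 1: The gradient controls the curvature.** Fix a unit vector $u\in\mathbb R^m$ and $\rho>0$, and condition on $(I-uu^\top)Z$. The vector $z=Z^\top u$ has density at most $(n/2\pi)^{n/2}$.

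The map $z\mapsto G^\top u$ is the gradient of a strongly convex function, so it is injective. By (B.1), its Jacobian is at least $(u^\top\mathsf Au/K)I$. By change of variables, the set
$$\{z:\ u^\top\mathsf Au\ge50K\rho,\ \ |G^\top u|\le\rho\}$$
has volume at most $50^{-n}$ times that of the unit ball. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so this set has probability at most $(\sqrt e/50)^n$.

The unit sphere has a $\frac14$-net of size at most $9^m\le9^n$. On this net, the maximum of $u^\top\mathsf Au$ is at least $\|\mathsf A\|/2$. Hence
$$\Pr\big(\|\mathsf A\|\ge100K\rho,\ \|G\|\le\rho\big)\le e^{-n}.$$
Apply this with $\rho=1,2,4,\dots$. Since $\|\mathsf A\|\le2\kappa$, at most $\kappa$ of these events are nonempty. Thus $\|\mathsf A\|\le200K(1+\|G\|)$ outside an event of probability $\kappa e^{-n}$. For large $C_0$, it follows that
$$(\mathbb E\|\mathsf A\|^4)^{1/4}\le200KM+2\kappa(\kappa e^{-n})^{1/4}\le201KM.\tag{B.2}$$

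**Step 2: The norm of the gradient concentrates.** Almost everywhere, the gradient of $Z\mapsto\|G\|$ has Frobenius norm at most $\|H\|\le K\|\mathsf A\|$. Fact 2 with $\Phi=|\cdot|^4$ and (B.2) give
$$\big(\mathbb E\,\big|\|G\|-\mathbb E\|G\|\big|^4\big)^{1/4}\le CK^2M/\sqrt n\le M/2 .$$
Therefore $M\le2(1+\mathbb E\|G\|)$. With $\Gamma=GG^\top$, this implies
$$M^2\le8(1+\mathbb E\|\Gamma\|).\tag{B.3}$$

**Step 3: The mean of $\Gamma$.** For a unit vector $u$, put $a=u^\top\mathsf Au$. Then $a\le\|\mathsf A\|$ and $\mathbb Ea\le2$. The Poincaré inequality and $H^2\preceq\|H\|H$ give
$$\mathbb E|G^\top u|^2\le|P^\top u|^2+\frac1n\sum_j\mathbb E\|H(ue_j^\top)\|_F^2\le1+K\,\mathbb E[\|\mathsf A\|a].$$
By Hölder's inequality,
$$\mathbb E[\|\mathsf A\|a]\le\mathbb E[\|\mathsf A\|^{4/3}a^{2/3}]\le(\mathbb E\|\mathsf A\|^4)^{1/3}(\mathbb Ea)^{2/3}.$$
Using (B.2), we conclude that
$$\|\mathbb E\Gamma\|\le CK^{7/3}M^{4/3}.\tag{B.4}$$

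**Step 4: The fluctuation of $\Gamma$.** Fact 2 gives $\mathbb E\|\Gamma-\mathbb E\Gamma\|\le\pi\,\mathbb E\|H(Z')G^\top\|$. Condition on $Z$. Since $H^2\preceq K^2\|\mathsf A\|\,\mathsf A\otimes I$, Fact 3 lets us replace $H(Z')$ by $K\|\mathsf A\|^{1/2}\mathsf A^{1/2}Z'$. Fact 1 then yields
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|\le\pi K\,\mathbb E\Big[\|\mathsf A\|\frac{\|G\|_F}{\sqrt n}+\|\mathsf A\|^{1/2}\|G\|\sqrt{\frac{\operatorname{tr}\mathsf A}n}\Big].$$
Because $m\le n$, we have $\mathbb E\|G\|_F^2\le n\|\mathbb E\Gamma\|$ and $\mathbb E\operatorname{tr}\mathsf A\le2n$. By Cauchy–Schwarz, (B.2) and (B.4), the right side is at most
$$CK^{19/6}M^{5/3}+CK^{3/2}M^{3/2}.$$
Combining this with (B.3) and (B.4) gives $M^2\le CK^{19/6}M^{5/3}$. Hence $M\le CK^{10}$. ∎

### B.3 Auxiliary Lemmas

**Lemma B.1** (Centering certifies accuracy). *At a centered state, $f(W)-\min f\le17m/s$ and $\|W\|_F\le6\sqrt m$.*

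*Proof.* Let $W^\circ$ minimize $h$. Put $\Delta=W-W^\circ$ and $g(X)=h(W^\circ+X)-h(W^\circ)$.

For any $\Omega\in\mathbb R^{n\times n}$, Assumption 2.1 gives $\nabla^2g[X\Omega,X\Omega]\le K\|\Omega\|^2\,\nabla^2g[X,X]$ at every point. Apply Cauchy–Schwarz inside $\nabla g(X)=\int_0^1\nabla^2g(tX)X\,dt$ to obtain
$$|\langle\nabla g(X),X\Omega\rangle|\le\sqrt K\,\|\Omega\|\,\langle\nabla g(X),X\rangle.\tag{B.5}$$

Let $E\in\mathbb R^{n\times n}$ satisfy $\|E\|\le1/(8\sqrt K)$. For $t\in[0,1]$, set $M_t=\frac{3-t}4I+tE$ and $X_t=\Delta M_t$. Then
$$(3-t)\dot X_t=-X_t+X_t(3M_t^{-1}E),\qquad \|3M_t^{-1}E\|\le1/\sqrt K .$$
By (B.5), $g(X_t)$ is nonincreasing. Therefore
$$g\big(\Delta(\tfrac12I+E)\big)\le g(\tfrac34\Delta)\le\tfrac34g(\Delta).\tag{B.6}$$

Take a polar decomposition $S^{-1}\Delta=\Theta O$, with $\Theta\succeq0$ and $OO^\top=I_m$. Set $\beta=1/(24\sqrt K)$ and $E=\beta O^\top Z$, so that $\Delta E=\beta S\Theta Z$. If $\|Z\|\le3$, then (B.6) applies. Otherwise, the inequalities $\frac12\|X\|_F^2\le g(X)\le\frac\kappa2\|X\|_F^2$ bound its left side by $\kappa\|Z\|^2g(\Delta)$. By (B.0),
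$$\mathbb E\,g(\tfrac12\Delta+\beta S\Theta Z)\le\tfrac78g(\Delta).$$

We bound the same expectation from below, using the tangent plane at $\Delta+SZ$ and then Jensen's inequality:
$$\begin{aligned}\mathbb E\,g(\tfrac12\Delta+\beta S\Theta Z)&\ge\mathbb E\,g(\Delta+SZ)-\tfrac12\langle P,\Theta O\rangle+\langle Q,\beta\Theta-I\rangle\\&\ge g(\Delta)+\big(\beta(1-\gamma)-\tfrac\gamma2\big)\operatorname{tr}\Theta-2m\\&\ge g(\Delta)-2m.\end{aligned}$$
Thus $g(\Delta)\le16m$. Comparing with $h(W^\star)$ gives $s(f(W)-\min f)+\frac12\|W\|_F^2\le17m$, which proves both claims. ∎

**Lemma B.2** (Response of the residual). *Let $D=\operatorname{diag}(U,V)$ with $V$ symmetric. At any centered state on the curve in Algorithm 1, we have $\dot{\mathcal R}=-\mathcal JD+\mathcal E$, where*
$$\langle D,\mathcal JD\rangle\ge\frac{\|D\|_F^2}{164K^2},\qquad \|\mathcal JD\|_F\le14K\|D\|_F,\qquad \|\mathcal E\|_F\le11\omega .$$

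*Proof.* Along the curve, $\dot W=-SU$ and $\dot S=-SV$. At fixed $s$, this gives $\dot G=-VG-H(U+VZ)$. Hence
$$\mathcal JD=\operatorname{diag}\Big(VP+\mathbb E\,H(U+VZ),\ \ VQ+\mathbb E\,[H(U+VZ)Z^\top]\Big).$$
The second block is symmetric because it is a derivative of $-Q$. The change in $s$ contributes
$$\mathcal E=\frac\omega{\sqrt m}\operatorname{diag}(P-S^\top W,\ Q-S^\top S).$$
Lemma B.1 and (B.1) give $\|\mathcal E\|_F\le11\omega$.

By (B.1) and (B.0),
$$\frac{\|U\|_F^2}{2K}\le\mathbb E\,H[U,U]\le2K\|U\|_F^2,$$
$$\mathbb E\,H[VZ,VZ]\le K\,\mathbb E\big[\|Z\|^2\operatorname{tr}(V\mathsf AV)\big]\le10K\|V\|_F^2 .$$
The positive semidefinite quadratic form $x=\mathbb E\,H[U+VZ,U+VZ]$ is therefore at most $12K\|D\|_F^2$. Also, $\|\operatorname{diag}(VP,VQ)\|_F\le2\|D\|_F$. Testing $\mathcal JD$ against directions with a symmetric second block gives $\|\mathcal JD\|_F\le14K\|D\|_F$.

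For the lower bound, put $y=x+\frac12\|V\|_F^2$. From $\mathbb E\,H[U,U]\le2x+20K\|V\|_F^2$, we get $\|D\|_F^2\le82K^2y$. Hence
$$\langle D,\mathcal JD\rangle=x+\operatorname{tr}(V^2Q)+\langle U,VP\rangle\ge y-\gamma\|U\|_F\|V\|_F\ge(1-13K\gamma)\,y\ge\tfrac y2 .\qquad∎$$

### B.4 Following the Path

Initially, $\|P\|\le s\,\mathbb E\|Z-W^\star\|_F\le\gamma/4$ and $0\preceq Q-I\preceq sI$. Thus $\|\mathcal R\|_p<\gamma$. Each round multiplies $s$ by less than $2$, so $s\le34\chi$ throughout.

We claim that $\|\mathcal R\|_p<\gamma$ along the whole path, provided that every estimate made at a centered state has error at most $\xi$.

Suppose not, and consider the first time at which $\|\mathcal R\|_p=\gamma$. All states up to that time are centered, so Lemma B.2 gives $\|\dot{\mathcal R}\|_F\le15K$. The estimate used in the current round therefore satisfies
$$\|\hat{\mathcal R}-\mathcal R\|\le\xi+15K\eta=2\xi .$$
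Since $\|\mathcal R\|\ge\gamma/2$, it follows that $\|\hat{\mathcal R}-\mathcal R\|_{2p-2}\le\frac\zeta{2p}\|\mathcal R\|_{2p-2}$.

The matrix $\phi(X)$ is a product of $p-1$ factors, and $\|\phi(X)\|_F=\|X\|_{2p-2}^{p-1}$. Expanding the product and applying Hölder's inequality for Schatten norms gives
$$\|\phi(\hat{\mathcal R})-\phi(\mathcal R)\|_F\le\Big(\big(1+\tfrac\zeta{2p}\big)^{p-1}-1\Big)\|\phi(\mathcal R)\|_F\le\zeta\|\phi(\mathcal R)\|_F .$$
Thus $D$ is within Frobenius distance $2\zeta$ of $D_0=\phi(\mathcal R)/\|\phi(\mathcal R)\|_F$. By Lemma B.2,
$$\langle D_0,\dot{\mathcal R}\rangle\le-\frac1{164K^2}+28K\zeta+11\omega<0 .$$
Since $\phi$ is the gradient of $\frac1p\|\cdot\|_p^p$, the norm $\|\mathcal R\|_p$ has a negative left derivative at its first hitting time. This is impossible, and the claim follows.

The algorithm stops after
$$J=O\Big(\frac{\sqrt m}{\omega\eta}\log(Km\chi)\Big)=O\big(K^7\sqrt m\log m\log(Km\chi)\big)$$
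rounds. At a centered state, Lemma 3.2 and Fact 1 give $\mathbb E\|\operatorname{diag}(G,GZ^\top-I)\|^2\le CK^{20}$. By Fact 4, $O(K^{28}\log^3m\log J)$ queries achieve error $\xi$ with conditional probability at least $1-1/(10J)$.

With probability at least $0.9$, the final state is therefore centered and has $s\ge17\chi$. Lemma B.1 gives $f(W)-\min f\le m/\chi=\epsilon$. Waiting $\tau$ steps after each round gives the stated bound on $T^\star$. ∎

## Appendix C: Proof of Theorem 3.3

Write $\mathsf A_F(W)$ for the column average of $\nabla^2F(W)$.

**Lemma C.1.** *Let $n\ge2$, and let $F$ satisfy Assumption 2.1 with $B=I$. Suppose that $I\preceq\nabla^2F\preceq\kappa I$ and that $\nabla^2F$ is $L_2$-Lipschitz. Then, for all $W$ and $W'$,*
$$\mathsf A_F(W)\preceq5\big(1+2\kappa L_2\|W-W'\|_F\big)^{2(K-1)}\mathsf A_F(W').$$

*Proof.* Fix a unit vector $u$, and let $\varphi(z)=F(W+uz^\top)$. The Hessian of $\varphi$ has condition number at most $K$ everywhere, and its normalized trace is $u^\top\mathsf A_Fu$. Let $a_W(\rho)\ge1$ be the average of this normalized trace over the ball of radius $\rho$. Let $\psi(\rho)$ be the average of $\varphi$ over the sphere of radius $\rho$.

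The divergence theorem gives $\psi'=\rho a_W$. On the sphere, the radial second derivative averages to $\psi''$, and the Laplacian averages to $\psi''+(n-1)\psi'/\rho$. The tangential second derivatives therefore average to $a_W$. It follows that
$$a_W+\rho a_W'=\psi''\in[a_W/K,\,Ka_W],\qquad\text{so}\qquad\Big|\frac{d\log a_W}{d\log\rho}\Big|\le K-1 .$$

At $\rho_0=1/(2L_2)$, the number $a_W(\rho_0)$ is within a factor $3/2$ of $u^\top\mathsf A_F(W)u$. Since $\psi'$ is an average of first derivatives, $|a_W(\rho)-a_{W'}(\rho)|\le\kappa\|W-W'\|_F/\rho$. The two averages are thus within a factor $2$ at $\rho_1=\rho_0+\kappa\|W-W'\|_F$.

Pass from $\rho_0$ to $\rho_1$ at $W$, and back to $\rho_0$ at $W'$. The total factor is at most $\frac92(\rho_1/\rho_0)^{2(K-1)}$. ∎

We now prove the theorem. Keep the normalization of Section 3.1, and take $s=\chi$ and $\kappa=35\chi$. It suffices to minimize $h$ to accuracy $m/2$. Its minimizer has Frobenius norm at most $\sqrt m$.

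Let $F=\mathbb E\,h(\cdot+\sigma Z)$ with $\sigma=(n\kappa)^{-C_2}$, where $C_2$ is a large absolute constant. Then $F$ satisfies Lemma C.1 with $L_2=\kappa\sqrt n/\sigma$, and $\|\nabla F-\nabla h\|_F\le\kappa\sigma\sqrt m$ everywhere.

Put $A_0=\mathsf A_F(0)$, so that $I\preceq A_0\preceq\kappa I$. Let $\mathcal B$ be the Frobenius ball of radius $(n\kappa)^4$. The Hessian of $F$ is within a factor $\kappa$ of $A_0\otimes I$ everywhere. By Lemma C.1, on $\mathcal B$ it is within a factor
$$K'=\min\{\kappa,\ C(n\kappa)^{C(K-1)}\},$$
where $C$ now depends on $C_2$. We first describe a method that uses gradients of $F$.

**Learning a preconditioner.** Start with $\lambda=\kappa$ and $S=\kappa^{-1/2}I$. We halve $\lambda$ until $\lambda\le1$, while maintaining
$$\frac I{4K'}\preceq S^\top(A_0+\lambda I)S\preceq4K'I.\tag{C.1}$$
This invariant implies $\|S\|^2\le4\kappa$ and $\|S^{-1}\|^2\le8\kappa^2$.

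After a halving, let $G$ and $H$ be the gradient and Hessian of $Z\mapsto F(SZ)+\frac\lambda2\|SZ\|_F^2$. Markov's inequality gives $\Pr(SZ\notin\mathcal B)\le\kappa^{-4}$. Therefore $Q=\mathbb E\,GZ^\top$ is within a factor $2K'$ of $S^\top(A_0+\lambda I)S$. In particular, $Q\succeq I/(16K'^2)$. The same probability bound gives $\mathbb E\|H\|^4\le CK'^8$.

Facts 1–3 now give $\mathbb E\|G-\mathbb EG\|^4\le CK'^8$. The matrix $(G(Z)-G(Z'))Z^\top$ is thus an unbiased sample of $Q$, with second spectral moment at most $CK'^4$. By Fact 4, one round of $\mathrm{poly}(K',\log(n\kappa))$ queries gives a symmetric $\hat Q$ within a factor $2$ of $Q$, with failure probability at most $\kappa^{-1}$. Replacing $S$ by $S\hat Q^{-1/2}$ restores (C.1). The total failure probability over all halvings is below $1/3$.

**Descent.** Now $A_0\preceq A_0+\lambda I\preceq2A_0$. Whenever $SX\in\mathcal B$, the Hessian of $X\mapsto F(SX)$ lies between $I/(8K'^2)$ and $4K'^2I$. Gradient descent from $0$ with step size $1/(4K'^2)$ contracts the distance to the minimizer by a factor $1-1/(32K'^4)$ per step. By induction, its iterates satisfy $\|SX\|_F\le20\kappa^{3/2}\sqrt m$, so they stay well inside $\mathcal B$. Hence $O(K'^4\log(n\kappa))$ rounds suffice.

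**Using gradients of $h$.** Replace $\nabla F$ by $\nabla h$ in both phases. The quantities $K'$, $\|S\|$ and $\|S^{-1}\|$ are bounded by powers of $\kappa$ that do not depend on $C_2$. The replacement therefore changes each sample in $L^2$, each descent step, and the minimizer by at most $\sigma(n\kappa)^{O(1)}$, with an exponent independent of $C_2$. Contraction amplifies the errors in the descent steps by at most $32K'^4$.

For large $C_2$, these errors are below the required estimation tolerance $c/K'^2$ and the required final distance $1/\kappa$. Both phases use $\mathrm{poly}(K',\log(n\chi))$ queries in total, and waiting $\tau$ steps after each round proves the theorem. ∎

If $A(W)$ is constant, the same two phases apply directly to $F=h$ with $K'=\min\{K,\kappa\}$, for every $K\ge1$. This proves the remark after Theorem 2.3.
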